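\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\MPC}{\ensuremath{\mathsf{MPC}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\first}{first}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}

\title{The Global Memory Barrier in Massively Parallel Computation:\\
Lower Bounds for Black-Box Round Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\setlength{\parskip}{0.4em}
Fast low-memory algorithms in the Massively Parallel Computation (\MPC{}) model usually compress many steps of a local algorithm into one round. They do so by storing overlapping neighborhoods, which inflates the total memory. Behnezhad, Derakhshan, Hajiaghayi and Karp avoided this cost for maximal independent set (MIS) and maximal matching on sparse graphs, and left open whether it can be avoided in general.

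We show that it cannot be avoided by any \emph{black-box} simulator, that is, one that makes polynomially many calls to the transition function of the local algorithm and is otherwise unrestricted. With $n^{\epsilon}$ words per machine and $Kn\le\poly(n)$ words in total, simulating $r$ steps on a cubic graph takes $\Omega(r/\log K)$ rounds. For $r=\log n$, this is $\Omega(\log n/\log\log n)$ rounds with $\Ot(n)$ total memory, against $O(\log\log n)$ rounds with $n^{1+\epsilon}$.

We then consider local algorithms that admit sparsification, the technique behind the $\Ot(\sqrt{\log\alpha})$ term for MIS and matching on graphs of arboricity $\alpha$. For $\alpha\ge\log n$, black-box simulation of $\log\alpha$ such steps takes $\Omega(\sqrt{\log\alpha})$ rounds with near-linear total memory. Simulating $\log n$ such steps takes $\Omega(\sqrt{\log n})$ rounds with any polynomial total memory.

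Finally, for $2^{\sqrt{\log n}}$ words per machine, we separate near-linear from $n^{1+o(1)}$ total memory exponentially without any oracle. The problem is iterated sparse matrix--vector multiplication. The bound covers algorithms that treat integers of any length as single words, and algorithms whose routing does not depend on the vector. None of our results is a lower bound for the MIS or matching problem itself.
\end{abstract}

\section{Introduction}

An algorithm in the \MPC{} model spends three resources: rounds, memory per machine, and total memory. For graph problems with $n^{\epsilon}$ words per machine, the standard way to save rounds is to pay with total memory. Every vertex gathers its $t$-hop neighborhood by repeated doubling~\cite{LW}, and from then on $t$ steps of a local algorithm cost $O(1)$ rounds. Behnezhad, Derakhshan, Hajiaghayi and Karp~\cite{BDHK} formulated this as a general lemma, called \emph{blind coordination}. It simulates $r$ steps of any local algorithm with $O(\log n)$-bit states in $O(r/\log_\Delta n+\log\log n)$ rounds on graphs of maximum degree $\Delta\le n^{\epsilon}$, using $n^{1+\Omega(\epsilon)}$ total memory.

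On a sparse graph this is polynomially more than the input size. The authors of~\cite{BDHK} call this the \emph{global memory barrier}, and remark that they know no general way around it. They bypass it for MIS and maximal matching because most vertices finish early and release their memory. The result is an algorithm with $O(\sqrt{\log\alpha}\cdot\log\log\alpha+\log^2\log n)$ rounds and $\Ot(m)$ total memory on graphs with $m$ edges and arboricity $\alpha$ (see also~\cite{BFU}). Later algorithms with near-linear total memory also rely on the structure of the problem or of the graph~\cite{GGJ,BBF}. This leaves a basic question.

\begin{quote}\itshape
Is the extra total memory an artifact of gathering neighborhoods, or does every general method of round compression have to pay it?
\end{quote}

A simulator need not gather neighborhoods. It can run different parts of the graph at different speeds, move memory to wherever it is needed, and send coded combinations of states that serve many vertices at once. We show that none of this helps a simulator that uses the local algorithm as a black box.

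\paragraph{Blind coordination is optimal.} Suppose that there are $S=o(n)$ words per machine and $K$ words per vertex in total. On a good expander of constant degree $\Delta$, a black-box simulator gains at most $O(1+\log_\Delta\min\{K,S\})$ steps per round. This is what gathering neighborhoods gives. In particular, linear total memory allows only a constant speed-up, even on cubic graphs, whose arboricity is $2$.

\paragraph{The square root is optimal too.} The term $\sqrt{\log\alpha}$ above comes from the sparsification technique of Ghaffari and Uitto~\cite{GU}; a similar idea was found by Onak~\cite{Onak}. The same technique gives $\Ot(\sqrt{\log n})$ rounds on general graphs, and improving that bound is a central open problem~\cite{GG}. Sparsification exploits the fact that, in the algorithm being simulated, a vertex can narrow down in advance which neighbors it will read. We show that this property alone yields only $O(\sqrt{\log K})$ steps per round. Both square roots are therefore optimal, up to logarithmic factors in the number of rounds, for black-box simulators. For $\alpha\le 2^{\sqrt{\log n}}$, the $\sqrt{\log\alpha}$ term is the price of near-linear total memory: with $n^{1+\epsilon}$ words, $O(\log\log n)$ rounds suffice for the same simulation.

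\paragraph{A separation without oracles.} We also study an explicit local algorithm, in which each vertex repeatedly replaces its number by the sum of its neighbors' numbers. We prove nearly the same trade-off for it, up to $\log_S n$ rounds. The machines may compute arbitrary functions. We need one of two assumptions: integers of any length count as one word, or the routing does not depend on the numbers.

\paragraph{What is not proved.} Our first two theorems concern simulators, not the MIS and matching problems. They show that a faster algorithm must use more about the simulated process than its locality, its small states and its sparsifiability. The third theorem has no oracle, but it is superconstant only when $S=n^{o(1)}$.

\subsection{The \MPC{} Model}\label{sec:model}

There are $M/S$ machines with $S\ge2$ words each, so $M$ is the total memory. For an $n$-vertex graph we write $K=M/n$ and assume $K\ge 2$. In a round, each machine computes on its memory and sends messages of at most $S$ words in total. Every message occupies at least one word. What a machine keeps and what it receives form its memory for the next round, and must fit in $S$ words. Words have $\Theta(\log n)$ bits unless we say otherwise. Logarithms are binary, and $n$ is sufficiently large.

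Our lower bounds give the machines several things for free. They all know the graph, they share a random string, they may run different programs, and their workspace within a round is unlimited.

An \emph{$r$-step local algorithm} keeps a state of $O(\log n)$ bits at each vertex. The initial state of a vertex is its private input, such as its random tape. In each step, a \emph{transition function} computes the new state of a vertex $v$ from the step number, the ID of $v$, and the states of $v$ and of the neighbors that it reads. Such an algorithm is state-congested in the sense of~\cite{BDHK}, with two rounds per step.

\begin{definition}
Fix a constant $a\ge1$. A \emph{black-box simulator} is an \MPC{} algorithm with $M\le n^{a}$ that receives the initial states, spread over the machines, and has oracle access to the transition function. In each round, each machine may make $n^{a}$ adaptive calls and output $n$ values. The simulator must output the final state of every vertex with probability at least $2/3$.
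\end{definition}

\begin{definition}\label{def:sparse}
A local algorithm is \emph{sparsifiable} if a known rule computes, from the ID and current state of a vertex and any $\ell\ge1$, a list of at most $3\cdot2^{\ell}$ neighbors that includes every neighbor the vertex will read in the next $\ell$ steps.
\end{definition}

The algorithms simulated in~\cite{GU,Onak} have a property of this kind, with somewhat longer lists. Requiring shorter lists only strengthens a lower bound.

\subsection{Further Related Work}

\noindent\textbf{Lower bounds in \MPC{}.} The polynomial method of Roughgarden, Vassilvitskii and Wang~\cite{RVW} gives bounds of up to $\log_S n$ rounds, whatever the number of machines. Bounds based on the one-cycle versus two-cycles conjecture~\cite{GKU,CDP,NS} allow polynomial total memory. Neither approach distinguishes $\Ot(n)$ from $n^{1+\epsilon}$ total memory. The multi-round bounds of Beame, Koutris and Suciu~\cite{BKS} restrict messages to tuples. Azarmehr, Behnezhad, Ghafari and Sudan~\cite{ABGS} rule out one route past $\sqrt{\log n}$ rounds for matching, the route through non-adaptive local computation algorithms.

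\medskip\noindent\textbf{Random oracles and pebbling.} The closest work to our first two theorems is that of Chung, Ho and Sun~\cite{CHS}. They construct oracle functions that \MPC{} cannot parallelize when the \emph{local} memory is too small. Our interest is in the total memory. We borrow two ideas from cryptography. The first is that a small memory can hold only a few labels of an oracle-labeled graph, however it encodes them~\cite{DNW,AS}. The second is to rerun an adversary on all possible challenges~\cite{ACPRT}. Trade-offs between communication and synchronization are also known when every message is a node value of a fixed computation graph~\cite{PU,SCKD}.

\medskip\noindent\textbf{Cell sampling.} Our third theorem adapts the cell sampling technique for static data structures~\cite{Siegel,PTW}. We sample messages instead of memory cells.

\section{Technical Overview}

For an $n\times n$ doubly stochastic matrix $P$, let $\lambda(P)=\|P-J/n\|$, where $J$ is the all-ones matrix and the norm is the spectral norm. For a regular graph $G$, let $\lambda(G)$ be this quantity for its random walk matrix.

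\begin{theorem}\label{thm:blind}
Let $G$ be a regular $n$-vertex graph with $\gamma:=\lambda(G)+4S/n\le0.99$, and let $r\le n^{a}$. Every black-box simulator for $r$-step local algorithms on $G$ needs
\[
\Omega\left(\frac{r}{1+\log_{1/\gamma}\min\{K,S\}}\right)
\]
rounds.
\end{theorem}

By Friedman's theorem~\cite{Friedman}, for fixed $\Delta\ge3$ a random $\Delta$-regular graph has $\lambda\le2\sqrt{\Delta-1}/\Delta+o(1)$ with probability $1-o(1)$. For these graphs and $S=o(n)$ we have $\log(1/\gamma)=\Theta(\log\Delta)$. In particular, cubic graphs with $\lambda\le0.95$ exist for all large even $n$.

\begin{theorem}\label{thm:sparse}
Let $\delta>0$ be constant, let $n$ be even, and suppose that $S\le n^{1-\delta}$ and $r\le2^{\sqrt{\log K}}$. There is an $n$-vertex graph of maximum degree $2^{O(\sqrt{\log K})}$ on which every black-box simulator for sparsifiable $r$-step local algorithms needs $\Omega(r/\sqrt{\log K})$ rounds.
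\end{theorem}

\begin{corollary}\label{cor:arb}
Let $n$ and $S$ be as in Theorem~\ref{thm:sparse}, and let $\log n\le\alpha\le n/2$ be an integer. On some graph of arboricity $\alpha$, black-box simulation of sparsifiable algorithms with $\lceil\log\alpha\rceil$ steps needs $\Omega(\sqrt{\log\alpha})$ rounds if the total memory is $n\cdot\alpha^{O(1)}$. This includes total memory $\Ot(m)$, and for $\alpha=n/2$ it includes every polynomial.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sparse} with $K=\alpha^{c}$ for a constant $c\ge 1$. The degree of the resulting graph is less than $\alpha$. Add edges that are never read, one at a time, until the arboricity is $\alpha$.
\end{proof}

\begin{theorem}\label{thm:explicit}
Let $2\le t\le(\log n)/8$. For all $S$ and $K$ there is an $n$-vertex graph of maximum degree $6$, with adjacency matrix $A$, for which the following holds. Consider an \MPC{} algorithm that receives a vector $x$ and, with probability at least $2/3$, ends with $A^tx$ in memory. Suppose that either
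\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item it accepts integers of any length, each counted as one word, and its numbers of rounds, machines and words do not depend on that length; or
\item it accepts $x\in\{0,1\}^n$, and neither the pattern of who sends to whom nor the location of the outputs depends on $x$.
\end{enumerate}
Then it needs $\Omega\big(\min\{t/\log(Kt),\ \log_S n\}\big)$ rounds.
\end{theorem}

\begin{remark}[Matching upper bounds]\label{rem:upper}
Let $\kappa=\min\{K,S\}$. The following bounds come from known techniques.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\kappa$ exceeds a suitable constant power of $\Delta$, choose $t=\Theta(\log_\Delta\kappa)$ so that every $t$-hop neighborhood has size at most $\sqrt\kappa$. Blind coordination~\cite[Section~4]{BDHK} with this radius uses $O(\kappa)$ words per vertex and $O(r/t+\log t)$ rounds.
\item For a sparsifiable algorithm and $S=n^{\Omega(1)}$, choose $\ell=\Theta(\sqrt{\log\kappa})$. Following the lists for $\ell$ hops reaches $2^{O(\ell^2)}\le\sqrt\kappa$ vertices. They can be gathered by doubling and sorting~\cite{GSZ}, so every $\ell$ steps cost $O(1+\log\ell)$ rounds~\cite{GU,Onak}.
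\item Let $S=2^{\sqrt{\log n}}$ and $t=\lfloor\sqrt{\log n}/10\rfloor$. With one machine per vertex, and hence $n^{1+o(1)}$ total memory, gathering neighborhoods computes $A^tx$ in $O(\log\log n)$ rounds and satisfies both (a) and (b). With $\Ot(n)$ total memory, Theorem~\ref{thm:explicit} requires $\Omega(\sqrt{\log n}/\log\log n)$ rounds.
\end{enumerate}
\end{remark}

\paragraph{Why memory limits speed.} In our hard algorithms the states are random strings, and the only way to learn one is to present the states on which it depends. A machine can then extract only $O(S)$ states from its memory. We follow a random walk backward in time from a random final state. On an expander, a given machine can compute $\ell$ consecutive states of this walk with probability only about $(S/n)\gamma^{\ell}$. Summing over the $Kn/S$ machines gives about $K\gamma^{\ell}$. So each round accounts for $O(1+\log_{1/\gamma}K)$ steps of the walk in expectation.

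\paragraph{Why sparsification gives only a square root.} We let every vertex read one more neighbor in each step. It is chosen among $2^{\Theta(k)}$ candidates and revealed $k$ steps in advance, so the algorithm is sparsifiable. A machine that advances by much more than $k$ steps must follow $\Theta(k)$ choices that were unknown when its memory was filled. This should succeed with probability $2^{-\Omega(k^2)}$, which is far below $1/K$ for a suitable $k=\Theta(\sqrt{\log K})$. The difficulty is that a coded memory might yield different states for different choices. We therefore rerun the machine on all choices along one walk, and show that all these runs together extract only $O(S)$ states.

\paragraph{Removing the oracle.} To compute $A^tx$, the messages must connect the two ends of every walk of length $t$. If we keep each message with probability $\rho=1/\poly(K,t)$, a $\rho^{O(R)}$ fraction of the walks stays connected, where $R$ is the number of rounds. The remaining messages have a description much shorter than that of a random graph. We deduce that all the walks they connect lie in a small set of vertices, and on an expander only a $2^{-\Omega(t)}$ fraction of the walks does so.

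\section{Basic Tools}

\subsection{Walks in Small Sets}

The following facts are standard. We write $N(U)$ for the set of neighbors of $U$.

\begin{lemma}\label{lem:walk}
Let $\gamma=\lambda+s/n$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Consider a random walk on $n$ points in which each step has a doubly stochastic matrix $P$ with $\lambda(P)\le\lambda$. Let $U_0,\dots,U_\ell$ be sets of size at most $s$. Then
\[
\sum_{v\in U_0}\Pr[\text{the walk from $v$ is in $U_j$ after $j$ steps, for all $j\le\ell$}]\le\gamma^{\ell}\sqrt{|U_0|\,|U_\ell|}.
\]
\item In a regular graph $G$ with $\lambda(G)\le\lambda$, if $N(U)\subseteq U'$ and $|U'|\le s$, then $|U|\le\gamma^2|U'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The submatrix of $P$ with rows $U$ and columns $U'$ has norm at most $\lambda+\sqrt{|U||U'|}/n$. The sum in (i) is a product of $\ell$ such submatrices between two all-ones vectors, which proves (i). For (ii), regularity gives $|U|\le|N(U)|\le s$. Then (i) with $\ell=1$ gives $|U|\le\gamma\sqrt{|U||U'|}$.
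\end{proof}

\subsection{Random Names}

Suppose that $\nu$ objects have independent uniform \emph{names} in $\{0,1\}^w$, and that a fixed set of the objects is \emph{public}. A \emph{prober} is a deterministic procedure that knows the public names and has two operations. It can \emph{try} a string, and learn which objects have that name. It can also \emph{open} an object, and learn its name. The prober \emph{guesses} a non-public object if it tries the object's name without having opened the object. We prove the next lemma in Section~\ref{sec:guess}.

\begin{lemma}\label{lem:guess}
A prober that tries at most $T\le2^{w-1}$ strings guesses $g$ or more objects with probability at most $(2\nu T/2^w)^{g}$.
\end{lemma}

\section{Lower Bounds for Black-Box Simulation}

We describe the hard algorithms in Section~\ref{sec:hard}, prove Theorem~\ref{thm:blind} in Section~\ref{sec:warm}, and prove Theorem~\ref{thm:sparse} in Section~\ref{sec:main}. The hard algorithms are random, so by averaging we may assume that the simulator is deterministic and succeeds with probability at least $2/3$ over their choice. We may also assume that it uses $R\le r$ rounds.

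\subsection{The Hard Algorithms}\label{sec:hard}

A \emph{node} is a pair $(i,v)$ with $0\le i\le r$ and $v\in V$. We call $i$ its \emph{level} and $v$ its \emph{column}. Every node has an independent uniform name $x_i(v)\in\{0,1\}^w$. Every node of level $i\ge1$ has an ordered list of \emph{parents} of level $i-1$, and the first parent of $(i,v)$ is $(i-1,v)$.

A call to the oracle consists of a node of positive level and one string for each of its parents. The call is \emph{correct} if these strings are the names of the parents. An incorrect call returns $\bot$.

\paragraph{The algorithm for Theorem~\ref{thm:blind}.} The other parents of $(i,v)$ are the nodes $(i-1,u)$ with $u$ adjacent to $v$ in $G$. A correct call returns $x_i(v)$, which is the state of $v$ after step $i$.

\paragraph{The algorithm for Theorem~\ref{thm:sparse}.} Let $k=\max\{100,\lceil\sqrt{\log K}\rceil\}$. Let $H$ be a cubic graph with $\lambda(H)\le0.95$, and number the three edges at each vertex. A \emph{port} is a string $\omega\in\{1,2,3\}^k$, and $v\cdot\omega$ is the end of the walk in $H$ that starts at $v$ and follows $\omega$. The input graph joins all pairs at distance at most $k$ in $H$, so its degree is less than $3\cdot2^k$.

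Let $p$ be a table of independent uniform ports $p_i(v)$, for $1\le i\le r+k$ and $v\in V$. The other parents of $(i,v)$ lie in the columns of the three $H$-neighbors of $v$ and in column $v\cdot p_i(v)$. A correct call returns $x_i(v)$ and $p_{i+k}(v)$. The state of $v$ after step $i$ is
\[
\big(x_i(v),\ p_{i+1}(v),\dots,p_{i+k}(v)\big).
\]
It has $w+O(k^2)=w+O(\log n)$ bits. The algorithm is sparsifiable. For $\ell\le k$, the state determines the at most $3+\ell$ neighbors that will be read. For $\ell>k$, we list all neighbors.

\medskip
In both cases the transition function is evaluated with one call, so it suffices to consider simulators that call this oracle directly.

\paragraph{What a machine can know.} In a given round, a machine \emph{mentions} a node if the node's name is one of the strings in its calls or outputs. It \emph{computes} the node if it makes a correct call for it. It \emph{recalls} the node if it mentions the node without having computed it earlier in that round. Nodes of level $0$ are never computed.

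For a fixed port table, a prober can answer any call: it tries each of the strings, and opens the node if the call is correct. It also tries every name that is output. All the probers below try at most $T=n^{O(a)}$ strings, and there are $\nu=n(r+1)$ nodes. We take $w=\lceil C\log n\rceil$, where the constant $C=C(a)$ is so large that a word has at most $w$ bits and
\begin{equation}\label{eq:w}
2\nu T/2^{w}\le2^{-w/2}\le n^{-10a}.
\end{equation}

\begin{lemma}\label{lem:memory}
Suppose that there is one prober for each possible memory content of a machine, and that no node is public. With probability at least $1-2^{1-w}$, each of these probers guesses fewer than $4S$ nodes.
\end{lemma}

\begin{proof}
There are fewer than $2^{Sw+1}$ memory contents. By Lemma~\ref{lem:guess} and~\eqref{eq:w}, each prober guesses $4S$ nodes with probability at most $2^{-2Sw}$.
\end{proof}

\begin{lemma}\label{lem:props}
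With probability $1-o(1)$, the following hold for every machine and every round.
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item The machine recalls fewer than $4S$ nodes.
\item Every node of positive level that it recalls was computed, by some machine, in an earlier round.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the port table, if there is one, a machine $\mu$ and a round $\tau$. For (P1), apply Lemma~\ref{lem:memory} to the probers that run round $\tau$ of $\mu$ from each possible memory content. For (P2), make level $0$ public. Consider the prober that runs the whole simulator for $\tau-1$ rounds and then runs round $\tau$ of $\mu$ alone. If (P2) fails, this prober guesses a node, which has probability at most $2^{-w/2}$. A union bound over the at most $n^{2a}$ pairs $(\mu,\tau)$ completes the proof.
\end{proof}

Let $\first(z)$ be the first round in which node $z$ is computed. We will use two consequences of (P2). First, a node of positive level that is mentioned in round $\tau$ is computed by the end of round $\tau$. Second, if $\mu$ computes a node in round $\tau$, and a parent of positive level was not computed before round $\tau$, then $\mu$ itself computes that parent in round $\tau$.

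\subsection{Warm-Up: Blind Coordination Is Optimal}\label{sec:warm}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Fix an execution in which the output is correct and (P1) and (P2) hold. All nodes of level $r$ are mentioned. Hence all nodes of positive level are computed, and none is first computed in an earlier round than one of its parents.

\medskip\noindent\textbf{A machine computes few nodes.} Fix a machine and a round. Let $X_i$ and $Y_i$ be the sets of columns of the level-$i$ nodes that it computes and recalls, respectively. A correct call mentions all the parents, so
\[
N(X_i)\subseteq X_{i-1}\cup Y_{i-1}.
\]
We have $X_0=\emptyset$ and $|X_i|\le|N(X_i)|$. By induction and (P1), $|X_i\cup Y_i|\le\sum_{j\le i}|Y_j|<4S$. Lemma~\ref{lem:walk}(ii) now gives $|X_i|\le\gamma^2(|X_{i-1}|+|Y_{i-1}|)$. Summing over $i$,
\begin{equation}\label{eq:few}
\sum_i|X_i|\le\frac{4S\gamma^2}{1-\gamma^2}\le200S.
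\end{equation}

\noindent\textbf{A random backward walk.} Choose $v_r$ uniformly, and let $v_{i-1}$ be a uniform neighbor of $v_i$. The value $\first(i,v_i)$ is nondecreasing in $i$. So the levels $i\ge1$ at which it equals $\tau$ form an interval. Let $L_\tau$ be the number of these levels. Then $\sum_{\tau\le R}L_\tau=r$. By (P2), a machine that computes the top node of this interval in round $\tau$ computes all of its nodes in round $\tau$.

Each $v_i$ is uniform. Take a union bound over the machine and over the top level $i$. By Lemma~\ref{lem:walk}(i), the Cauchy--Schwarz inequality and~\eqref{eq:few},
\[
\Pr[L_\tau>\ell]\le\sum_{\text{machines}}\ \sum_i\frac{\gamma^{\ell}}{n}\sqrt{|X_i|\,|X_{i-\ell}|}\le\frac MS\cdot\frac{200S}{n}\,\gamma^{\ell}=200K\gamma^{\ell}.
\]
For a second bound, reveal the walk only until it reaches the top node of the interval, and choose a machine that computes this node in round $\tau$. The next $\ell$ steps must stay within that machine's sets $X_i$. Lemma~\ref{lem:walk}(i) with $|U_0|=1$ gives $\Pr[L_\tau>\ell]\le2\sqrt S\gamma^{\ell}$. Since $\gamma\le0.99$,
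\[
\E[L_\tau]\le\sum_{\ell\ge0}\min\big\{1,\ 200\min\{K,S\}\gamma^{\ell}\big\}=O\big(1+\log_{1/\gamma}\min\{K,S\}\big).
\]
The theorem follows from $r=\sum_{\tau\le R}\E[L_\tau]$.
\end{proof}

\subsection{The Main Lower Bound: Sparsifiable Algorithms}\label{sec:main}

We now use the second hard algorithm. Suppose for a contradiction that $95kR<r$. Let $B_i^\tau$ be the set of columns $v$ such that $(i,v)$ is computed in the first $\tau$ rounds, and let $i_\tau=1+95k\tau$. Let $\mathcal E_\tau$ be the event that (P2) holds in the first $\tau$ rounds and
\[
|B^{\tau}_{i_\tau}|\le n/100.
\]
The event $\mathcal E_0$ always holds. The next lemma shows that a round is unlikely to move most of the graph forward by more than $95k$ steps.

\begin{lemma}\label{lem:step}
Let $\tau<R$. The probability that $\mathcal E_\tau$ holds, (P2) holds in round $\tau+1$, and $\mathcal E_{\tau+1}$ fails is at most $100(64k+3)2^{-3k}$.
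\end{lemma}

\begin{proof}
Let $B=B^{\tau}_{i_\tau+30k}$, $\ell=64k$ and $h=i_{\tau+1}$. Thus $h-\ell=i_\tau+31k$.

\medskip\noindent\textbf{Most ports ahead are still random.} Suppose that $\mathcal E_\tau$ holds. By (P2), for $i\ge1$ the set $B^\tau_{i+1}$ and all its $H$-neighbors lie in $B^\tau_i$. Applying Lemma~\ref{lem:walk}(ii) $30k$ times, with $s=n/100$, gives
\[
|B|\le0.96^{60k}n\le2^{-3k}n.
\]
Implement the oracle so that, on a call for $(i,v)$, it looks up $p_i(v)$ only if the first string is $x_{i-1}(v)$, and looks up $p_{i+k}(v)$ only if the call is correct. Let the \emph{history} consist of all the names, the ports in the initial states, and the ports looked up in the first $\tau$ rounds. The history determines $\mathcal E_\tau$, the set $B$, and all memories at the start of round $\tau+1$. Given the history, the remaining ports are independent and uniform.

If $v\notin B$, no node in column $v$ of level at least $i_\tau+30k$ has been computed. By (P2), none has been mentioned either. Therefore, on $\mathcal E_\tau$,
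\begin{equation}\label{eq:fresh}
\text{the history contains no port $p_i(v)$ with $v\notin B$ and $i\ge h-\ell$.}
\end{equation}

\noindent\textbf{Chains.} The \emph{chain} of $v$ is the sequence $v_0,\dots,v_\ell$ given by $v_0=v$ and $v_{j+1}=v_j\cdot p_{h-j}(v_j)$. Let $\xi_1$ be the fraction of vertices whose chain meets $B$. By~\eqref{eq:fresh}, the chain of a uniform vertex moves as a stationary random walk until it meets $B$. Hence
\begin{equation}\label{eq:xi1}
\E[\xi_1\mathbf 1_{\mathcal E_\tau}]\le(\ell+1)2^{-3k}.
\end{equation}

For a machine $\mu$ and any port table $q$, run round $\tau+1$ of $\mu$ from its actual memory, but let the oracle use $q$ in place of $p$. The names stay the same, and we enforce the limits on calls and outputs. Let $\Col(\mu,q)$ be the set of columns in which $\mu$ mentions a node during this run. Let $\xi_2n$ be the number of pairs $(\mu,v)$ such that the chain of $v$ avoids $B$ and is contained in $\Col(\mu,p)$.

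Suppose that $\mathcal E_\tau$ holds and that (P2) holds in round $\tau+1$. Take $v\in B^{\tau+1}_h$ whose chain avoids $B$. None of the nodes $(h-j,v_j)$ was computed in the first $\tau$ rounds. So a machine that computes $(h,v)$ in round $\tau+1$ computes all of them, and mentions their first parents. It follows that
\begin{equation}\label{eq:cover}
|B^{\tau+1}_h|\le(\xi_1+\xi_2)\,n.
\end{equation}

\noindent\textbf{Rerunning a machine.} A \emph{route} $W$ consists of a vertex $u_0$ and ports $\omega_0,\dots,\omega_{\ell-1}$. Its vertex set $V(W)$ consists of $u_0$ and the vertices $u_{j+1}=u_j\cdot\omega_j$. There are $n3^{k\ell}=n^{O(a)}$ routes. Let $p^W$ be the table $p$ with $p_{h-j}(u_j)$ overwritten by $\omega_j$ for every $j<\ell$. Define
\[
Z_\mu=\bigcup_W\Col(\mu,p^W).
\]
We claim that $|Z_\mu|<4S$ with probability at least $1-2^{1-w}$. Fix $p$. For each possible memory content, consider the prober that performs the runs for all routes, one after another. Take any column in which this prober tries a name, and let $z$ be the lowest node of the column whose name it tries. The prober never opens $z$. Indeed, under every table, a correct call for $z$ includes the name of the node just below $z$. So the prober guesses $z$. Thus $|Z_\mu|$ is at most the number of nodes guessed by the prober for the actual memory, and Lemma~\ref{lem:memory} proves the claim.

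\medskip\noindent\textbf{Bounding $\xi_2$.} Fix a history in $\mathcal E_\tau$ and a route $W$ that avoids $B$. By~\eqref{eq:fresh}, the chain of $u_0$ uses the ports of $W$ with probability exactly $3^{-k\ell}$. The distribution of $p$ conditioned on this event equals the distribution of $p^W$. So, given the history,
\begin{align*}
\Pr[\text{the chain of $u_0$ follows $W$ and }V(W)\subseteq\Col(\mu,p)]
&=3^{-k\ell}\Pr[V(W)\subseteq\Col(\mu,p^W)]\\
&\le3^{-k\ell}\Pr[V(W)\subseteq Z_\mu].
\end{align*}
Sum over $W$ and $\mu$, and average over the histories. This gives
\[
\E[\xi_2\mathbf 1_{\mathcal E_\tau}]\le\sum_\mu\E\big[\text{fraction of routes $W$ with }V(W)\subseteq Z_\mu\big].
\]
A uniform route is a random walk whose step matrix is the $k$-th power of that of $H$. Since $100\le k=O(\sqrt{\log n})$ and $S\le n^{1-\delta}$,
\[
0.95^k+4S/n\le2\cdot0.95^k\le2^{-k/16}.
\]
If $|Z_\mu|<4S$, Lemma~\ref{lem:walk}(i) bounds the fraction by $(4S/n)2^{-k\ell/16}=(4S/n)2^{-4k^2}$. Otherwise we bound it by $1$. Using $K\le2^{k^2}$ and~\eqref{eq:w},
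\begin{equation}\label{eq:xi2}
\E[\xi_2\mathbf 1_{\mathcal E_\tau}]\le4K\,2^{-4k^2}+n^a2^{1-w}\le2\cdot2^{-3k}.
\end{equation}

By~\eqref{eq:cover}, the event in the lemma implies $(\xi_1+\xi_2)\mathbf 1_{\mathcal E_\tau}>1/100$. Markov's inequality with~\eqref{eq:xi1} and~\eqref{eq:xi2} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
We have $R\le r\le2^k$. By Lemmas~\ref{lem:props} and~\ref{lem:step}, the event $\mathcal E_R$ fails with probability at most $o(1)+100(64k+3)2^{-2k}<1/10$. Suppose that it holds. Since $i_R\le r$, at most $n/100$ nodes of level $r$ are computed. By (P2), the names of the others are never output. So the simulator succeeds with probability less than $1/10$, a contradiction. Hence $R\ge r/(95k)$.
\end{proof}

\section{A Lower Bound Without Oracles}

In this section we prove Theorem~\ref{thm:explicit}. We may assume that $K\le n$ and that the algorithm uses $R\le t$ rounds, since otherwise there is nothing to prove.

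\paragraph{The graph.} Let $n_0$ be the largest even integer that is at most $n/(t+1)$. Let $H$ be a cubic graph on $[n_0]$ with $\lambda(H)\le0.95$. By K\H{o}nig's theorem, its adjacency matrix is the sum of the matrices of three permutations $\sigma_1,\sigma_2,\sigma_3$.

Our graph has layers $0,\dots,t$, each a copy of $[n_0]$, and its remaining vertices are isolated. For permutations $\pi_1,\dots,\pi_t$ chosen below, vertex $v$ of layer $i-1$ is joined to the three vertices $\pi_i(\sigma_j(v))$ of layer $i$. The vertices of layer $0$ are \emph{sources}, and those of layer $t$ are \emph{sinks}. A \emph{walk} starts at a source and advances one layer at a time to a sink. It is specified by its source and a word in $\{1,2,3\}^t$, and it uses one entry of each $\pi_i$.

We take $x$ to be zero outside the sources. The entry of $A^tx$ at a sink is then the sum, over all walks that end there, of the value at the source of the walk.

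\paragraph{Networks.} Give each source and each sink a fixed \emph{home} machine, with at most $S$ sources and $S$ sinks per machine. The values of $x$ start at their homes. We add one round that sends the output for each sink to its home.

A \emph{wire} is a triple of a round, a sender and a receiver, and a \emph{network} is a set of wires. A network \emph{links} a source $u$ to a sink $v$ if a possibly empty sequence of its wires, in increasing rounds, leads from the home of $u$ to the home of $v$. It links a walk if it links the two ends of the walk. It is \emph{narrow} if it links each source to at most $n_0^{1/4}$ sinks. Let $b=\lfloor n_0/100\rfloor$.

\begin{lemma}\label{lem:sparse-net}
The permutations can be chosen so that every narrow network with at most $b/40$ wires links at most a $0.96^t$ fraction of the walks.
\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly, and fix one such network. A \emph{candidate} is a triple $(u,\omega,v)$, where the source $u$ is linked to the sink $v$ and $\omega\in\{1,2,3\}^t$. There are at most $n_0^{5/4}3^t\le n_0^{3/2}$ candidates, and they do not depend on the permutations. A candidate is \emph{real} if the walk from $u$ with word $\omega$ ends at $v$. Scan the candidates in lexicographic order. Select a candidate if it is real and uses a permutation entry that no previously selected candidate uses.

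Fix a set of $b$ candidates. We bound the probability that they are the first $b$ to be selected. Process them in order, revealing the permutations only as needed. For the next candidate $(u,\omega,v)$, walk forward from $u$ up to the first unrevealed entry, say $\pi_i(y)$. If there is none, the candidate is not selected. Otherwise, walk backward from $v$ to layer $i$, revealing entries of $\pi_t,\dots,\pi_{i+1}$. The candidate is real only if $\pi_i(y)$ equals the vertex reached. Fewer than $b$ entries of $\pi_i$ are revealed, so this has conditional probability at most $2/n_0$. If the candidate is real, the revealed entries are again exactly those used by the processed candidates.

The probability that $b$ or more candidates are selected is therefore at most
\[
\left(\frac{e\,n_0^{3/2}}{b}\right)^{b}\left(\frac{2}{n_0}\right)^{b}\le n_0^{-b/4}.
\]
There are fewer than $n^5$ possible wires, and hence at most $n^{b/8}$ networks with at most $b/40$ wires. Since $n^{b/8}n_0^{-b/4}<1$, for some choice of the permutations fewer than $b$ candidates are selected for every narrow network of this size.

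Fix this choice and such a network. Every linked walk is a real candidate, so it uses only entries that the selected candidates use. The linked walks therefore visit fewer than $b$ vertices in each of the layers $1,\dots,t$. The step from one layer to the next is a step in $H$ followed by a permutation, so it has $\lambda\le0.95$. By Lemma~\ref{lem:walk}(i), the fraction of linked walks is at most $0.96^{t-1}/100\le0.96^t$.
\end{proof}

Fix these permutations. The network of an execution consists of the wires on which a message is sent. The absence of a message can also carry information, and the next lemma uses assumption (a) or (b) to deal with this.

\begin{lemma}\label{lem:links}
The network of some execution links every walk.
\end{lemma}

\begin{proof}
Draw the source values uniformly from $\{0,\dots,q-1\}$, and fix the random string so that the algorithm is correct on at least $2/3$ of these inputs. In case (a), take $q$ to be twice the number of possible networks, a number that does not depend on the length of the inputs. In case (b), take $q=2$; all inputs then have the same network. In both cases there is a set $X$ of more than $q^{n_0-1}$ inputs that are answered correctly and have the same network.

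Consider a walk from $u$ to $v$. By the pigeonhole principle, $X$ contains two inputs that differ only at $u$. Their outputs at $v$ differ. By induction on the rounds, the view of a machine can differ between the two executions only if a sequence of wires in increasing rounds leads to it from the home of $u$. So $u$ is linked to $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take the network of Lemma~\ref{lem:links}. A machine sends at most $S$ messages per round, so each source is linked to at most $(S+1)^{R+2}$ sinks. If this exceeds $n_0^{1/4}$, then $R=\Omega(\log_S n)$. Otherwise the network is narrow, and so is each of its subsets.

The network has at most $Kn(t+1)$ wires. Keep each one independently with probability
\[
\rho=\frac{b}{80Kn(t+1)}=\Omega\left(\frac1{Kt^2}\right).
\]
Each walk stays linked with probability at least $\rho^{R+1}$. By a Chernoff bound, more than $b/40$ wires are kept with probability at most $e^{-b/240}$. We now bound the expected fraction of linked walks from above by Lemma~\ref{lem:sparse-net}, and obtain
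\[
\rho^{R+1}\le0.96^t+e^{-b/240}\le0.97^t.
\]
Taking logarithms gives $R=\Omega(t/\log(Kt))$.
\end{proof}

\section{Guessing Random Names}\label{sec:guess}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Call an object \emph{hidden} if it is not public and has been neither opened nor guessed. Split each try into separate comparisons of the string with the names of the hidden objects. There are at most $\nu T$ comparisons in total, and a guess is exactly a successful comparison.

Condition on the public names, the names opened so far, and the outcomes of all earlier comparisons. The names of the hidden objects are still independent. Each is uniform among the strings that have not been compared with it, and there are at least $2^w-T\ge2^{w-1}$ of these. So the next comparison succeeds with conditional probability at most $2^{1-w}$. The probability of $g$ or more successes is at most
\[
\binom{\nu T}{g}2^{(1-w)g}\le\left(\frac{2\nu T}{2^w}\right)^{g}.\qedhere
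\]
\end{proof}

\begin{thebibliography}{99}
\small
\setlength{\itemsep}{0pt}

\bibitem{ACPRT} J.~Alwen, B.~Chen, K.~Pietrzak, L.~Reyzin, and S.~Tessaro. Scrypt is maximally memory-hard. In \emph{EUROCRYPT}, 2017.

\bibitem{AS} J.~Alwen and V.~Serbinenko. High parallel complexity graphs and memory-hard functions. In \emph{STOC}, 2015.

\bibitem{ABGS} A.~Azarmehr, S.~Behnezhad, A.~Ghafari, and M.~Sudan. Lower bounds for non-adaptive local computation algorithms. arXiv:2505.00915, 2025.

\bibitem{BBF} A.~Balliu, S.~Brandt, M.~Fischer, R.~Latypov, Y.~Maus, D.~Olivetti, and J.~Uitto. Exponential speedup over locality in MPC with optimal memory. arXiv:2208.09453, 2022.

\bibitem{BKS} P.~Beame, P.~Koutris, and D.~Suciu. Communication steps for parallel query processing. \emph{J. ACM}, 64(6), 2017.

\bibitem{BDHK} S.~Behnezhad, M.~Derakhshan, M.~Hajiaghayi, and R.~M. Karp. Massively parallel symmetry breaking on sparse graphs: MIS and maximal matching. arXiv:1807.06701, 2018.

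\bibitem{BFU} S.~Brandt, M.~Fischer, and J.~Uitto. Matching and MIS for uniformly sparse graphs in the low-memory MPC model. arXiv:1807.05374, 2018.

\bibitem{CHS} K.-M. Chung, K.-Y. Ho, and X.~Sun. On the hardness of massively parallel computation. arXiv:2008.06554, 2020.

\bibitem{CDP} A.~Czumaj, P.~Davies, and M.~Parter. Component stability in low-space massively parallel computation. arXiv:2106.01880, 2021.

\bibitem{DNW} C.~Dwork, M.~Naor, and H.~Wee. Pebbling and proofs of work. In \emph{CRYPTO}, 2005.

\bibitem{Friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 195(910), 2008.

\bibitem{GG} M.~Ghaffari and C.~Grunau. Density-dependent graph orientation and coloring in scalable MPC. arXiv:2603.10639, 2026.

\bibitem{GGJ} M.~Ghaffari, C.~Grunau, and C.~Jin. Improved MPC algorithms for MIS, matching, and coloring on trees and beyond. In \emph{DISC}, 2020.

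\bibitem{GKU} M.~Ghaffari, F.~Kuhn, and J.~Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. In \emph{FOCS}, 2019.

\bibitem{GU} M.~Ghaffari and J.~Uitto. Sparsifying distributed algorithms with ramifications in massively parallel computation and centralized local computation. In \emph{SODA}, 2019.

\bibitem{GSZ} M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

\bibitem{LW} C.~Lenzen and R.~Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. In \emph{PODC}, 2010.

\bibitem{NS} D.~Nanongkai and M.~Scquizzato. Equivalence classes and conditional hardness in massively parallel computations. arXiv:2001.02191, 2020.

\bibitem{Onak} K.~Onak. Round compression for parallel graph algorithms in strongly sublinear space. arXiv:1807.08745, 2018.

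\bibitem{PTW} R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near neighbor search via metric expansion. In \emph{FOCS}, 2010.

\bibitem{PU} C.~H. Papadimitriou and J.~D. Ullman. A communication-time tradeoff. \emph{SIAM J. Comput.}, 16(4), 1987.

\bibitem{RVW} T.~Roughgarden, S.~Vassilvitskii, and J.~R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). In \emph{SPAA}, 2016.

\bibitem{Siegel} A.~Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM J. Comput.}, 33(3), 2004.

\bibitem{SCKD} E.~Solomonik, E.~Carson, N.~Knight, and J.~Demmel. Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations. In \emph{SPAA}, 2014.

\end{thebibliography}

\end{document}
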